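\documentclass[english]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{babel}
\usepackage{amsthm,amsmath,amssymb,bm,upgreek}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{\textbf{A}\hspace{-3pt}}
\newcommand{\Aref}[1]{\textbf{A}\ref{#1}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\tA}{\widetilde{A}}

\title{A Short Proof of the Optimal Scaling Results for Moreau-Yosida Metropolis-adjusted Langevin Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

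\begin{abstract}
We revisit the optimal scaling theorems of Crucinio, Durmus, Jim\'enez and Roberts for Metropolis-adjusted Langevin algorithms driven by a Moreau-Yosida envelope. One short argument gives the limiting acceptance rate and the diffusion limit, in all three regimes for regular targets and also for the Laplace target. The only computation that depends on the target is the leading order of the one-dimensional log-acceptance ratio. The rest consists of a law of large numbers for the accepted moves and a pathwise comparison with the Langevin diffusion. For regular targets, three derivatives suffice in place of eight, and the gradient need not be Lipschitz.
\end{abstract}

\tableofcontents

\section{Introduction}

The cost of a Metropolis-Hastings algorithm in dimension $d$ is governed by how fast its step size $\sigma^2$ must shrink as $d$ grows. For smooth product targets, the right order is $d^{-1}$ for Random Walk Metropolis (RWM) \cite{RGG} and $d^{-1/3}$ for the Metropolis Adjusted Langevin Algorithm (MALA) \cite{RR}. In both cases one coordinate of the accelerated chain converges to a Langevin diffusion, and maximizing the speed of this diffusion gives a rule for tuning the acceptance rate.

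Moreau-Yosida MALA (MY-MALA) \cite{Pereyra,DMP} takes its drift from a smoothed potential, and so applies to non-differentiable log-concave targets. Its optimal scaling was found by Crucinio, Durmus, Jim\'enez and Roberts \cite{CDJR}. Their Theorem~1 treats regular targets, in three regimes that depend on the decay of the smoothing parameter $\lambda$. Its proof uses Taylor expansions up to order seven and twelve auxiliary propositions, leading to convergence of generators. Their Theorems~2 and~3 treat the Laplace target by a separate argument, made of moment computations over four regions, a tightness estimate and a martingale problem.

The present paper contributes the following.
\begin{enumerate}[label=\arabic*), noitemsep]
\item We show that the acceptance rate and the diffusion limit both follow from two one-dimensional moment conditions (Theorem~\ref{theo:criterion}). The proof uses no generator and no tightness estimate on path space. It does not require the acceptance probability given the current state to concentrate.
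\item We verify the two conditions by dominated convergence, and so obtain Theorems~1--3 of \cite{CDJR} in full, under weaker assumptions (Theorems~\ref{theo:regular} and~\ref{theo:laplace}).
\end{enumerate}

Section~\ref{sec:background} defines the algorithm and describes earlier work, including the ideas we borrow. Section~\ref{sec:results} states the results, and Sections~\ref{sec:practical} and~\ref{sec:discussion} comment on them. The proofs occupy Appendices~\ref{app:regular}--\ref{app:criterion}.

\section{Background}
\label{sec:background}

\subsection{MY-MALA algorithms}

The target is $\pi_d(\bm{x})=\prod_{i=1}^d\pi(x_i)$, where $\pi$ is as follows.
\begin{assumption}
\label{ass:convex}
$\pi\propto e^{-g}$ is a probability density on $\R$, and $g:\R\to\R$ is convex.
\end{assumption}
Such a density has exponentially decaying tails, hence moments of all orders. We write $g'$ for the average of the left and right derivatives of $g$, which is non-decreasing. For $\lambda>0$, the proximity map and the derivative of the Moreau-Yosida envelope are
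\[
\prox_g^\lambda(x)=\arg\min_{t\in\R}\{g(t)+(t-x)^2/(2\lambda)\},\qquad
b^\lambda(x)=\{x-\prox_g^\lambda(x)\}/\lambda .
\]
We set $b^0=g'$. Since $b^\lambda(x)$ is a subgradient of $g$ at $x-\lambda b^\lambda(x)$, monotonicity of subgradients gives $\{g'(x)-b^\lambda(x)\}b^\lambda(x)\geq0$. Hence
\begin{equation}
\label{eq:b}
|b^\lambda|\leq|g'|,\qquad \lim_{\lambda\to0}b^\lambda(x)=g'(x)\quad\text{if $g'$ is continuous at $x$}.
\end{equation}

Fix parameters $\sigma=\sigma_d$ and $\lambda=\lambda_d$, and write $b=b^{\lambda}$. At step $k\geq1$, MY-MALA proposes
\[
Y^d_{k,i}=X^d_{k-1,i}-\frac{\sigma^2}{2}b(X^d_{k-1,i})+\sigma Z_{k,i},\qquad i=1,\dots,d,
\]
with independent standard normal variables $Z_{k,i}$. Let $q(x,y)$ be the one-dimensional proposal density, and put $\mu(x,y)=\pi(x)q(x,y)$. Expanding the squares in $q$ gives the one-dimensional log-acceptance ratio
\begin{equation}
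\label{eq:phi}
\phi_d(x,y)=\log\frac{\mu(y,x)}{\mu(x,y)}
=g(x)-g(y)+\frac{y-x}{2}\{b(x)+b(y)\}-\frac{\sigma^2}{8}\{b(y)^2-b(x)^2\}.
\end{equation}
Let $H(t)=1\wedge e^t$ and let $(U_k)$ be independent uniform variables on $[0,1]$. The chain moves to $X_k^d=Y_k^d$ if
\begin{equation}
\label{eq:A}
A_k=\mathbf{1}\Big\{U_k\leq H\Big(\sum_{i=1}^d\phi_d(X^d_{k-1,i},Y^d_{k,i})\Big)\Big\}
\end{equation}
equals one, and stays at $X_{k-1}^d$ otherwise. It is reversible with respect to $\pi_d$.

\subsection{Optimal scaling and related works}

The proofs in \cite{CDJR} are modelled on \cite{RR} for regular targets and on \cite{DLMR} for the Laplace target. The case $\lambda=\sigma^2/2$ is also studied in \cite{Pillai}.

For the limiting \emph{acceptance rate}, shorter arguments are known. By symmetry, the mean of the log-acceptance ratio is asymptotically minus half its variance, so high-order expansions are unnecessary. This was used in \cite{BPRSS}, proved for general Metropolis-Hastings algorithms by Vogrinc and Kendall \cite{VK}, and developed in \cite{VLZ} and by Dobson, Sanz-Serna and Zygalakis \cite{DSZ}. These works are the closest to ours. In particular, the acceptance rates below could also be obtained by inserting our moment computations in \cite[Theorem~8]{VK}. These papers measure efficiency by the squared jumping distance and do not derive a diffusion limit. The obstacle identified in \cite{VLZ} is the need for a central limit theorem conditional on the current state.

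Other routes to the \emph{diffusion limit} use Dirichlet forms \cite{ZBK}, or view the chain as a perturbed Euler scheme \cite{MPS,PST}. They too rely on the acceptance probability given the current state being asymptotically constant. Neal, Roberts and Yuen \cite{NRY} treat a case where it is not, namely RWM on discontinuous targets. They count accepted moves over long blocks, through a detailed study of the coordinates near the discontinuity.

We take the Euler viewpoint from \cite{MPS,PST}, the counting of accepted moves from \cite{NRY}, and the removal of one coordinate from the acceptance test from \cite{RGG,RR}. We also use Barker's acceptance function \cite{Barker}, Stein's method \cite{CGS}, and the almost invariant averages familiar from the mean ergodic theorem. To our knowledge, the new step is the decomposition in Lemma~\ref{lem:split}, and its use to count accepted moves without a conditional central limit theorem.

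\section{Optimal scaling of MY-MALA}
\label{sec:results}

For $\ell,\alpha,v>0$ and $r\geq0$, let
\[
\sigma_d=\ell d^{-\alpha},\qquad \lambda_d=r\sigma_d^{2v}/2 .
\]
This is the parametrization $\lambda_d=c^2/(2d^{2\beta})$ of \cite{CDJR}, with $\beta=v\alpha$ and $r=c^2/\ell^{2v}$. The chain is always stationary.
\begin{assumption}
\label{ass:stationary}
$X_0^d\sim\pi_d$ for every $d$.
\end{assumption}
Let $a_d(\ell,r)=\E[A_1]$ be the mean acceptance probability. Let $(L^d_t)_{t\geq0}$ be the piecewise linear process that equals $X^d_{k,1}$ at time $t=kd^{-2\alpha}$. Its limit will solve
\begin{equation}
\label{eq:sde}
\rmd L_t=h^{1/2}\,\rmd B_t-\frac h2\,g'(L_t)\,\rmd t,\qquad L_0\sim\pi,
\end{equation}
for some speed $h>0$. Weak convergence of processes refers to $\mathrm{C}(\R_+,\R)$ with locally uniform convergence. Throughout, $\Phi$ and $\gamma$ are the standard normal distribution function and density, $X\sim\pi$ and $Z\sim\gamma$ are independent, and
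\[
Y=X-\sigma^2b(X)/2+\sigma Z,\qquad \phi=\phi_d(X,Y).
\]
All limits are taken as $d\to\infty$.

\subsection{Regular targets}

\begin{assumption}
\label{ass:smooth}
$g$ is of class $\mathrm{C}^3$, and $g',g'',g'''$ have at most polynomial growth.
\end{assumption}
With all derivatives evaluated at $X$, define $K_1(r),K_2(r)\geq0$ by
\begin{align*}
K_1^2(r)&=\frac{r^2}{4}\E[(g'g'')^2],\\
K_2^2(r)&=\Big(\frac r8+\frac{r^2}{4}\Big)\E[(g'g'')^2]+\Big(\frac1{16}+\frac r8\Big)\E[(g'')^3]+\frac5{48}\E[(g''')^2].
\end{align*}

\begin{theorem}
\label{theo:regular}
Assume \Aref{ass:convex}, \Aref{ass:stationary} and \Aref{ass:smooth}, and let $r>0$. Then $a_d(\ell,r)\to a(\ell,r)$ in each of the following cases.
\begin{enumerate}[label=(\alph*), noitemsep]
\item $0<v<1$, $\alpha=1/(2+4v)$ and $a(\ell,r)=2\Phi(-\ell^{1+2v}K_1(r)/2)$.
\item $v=1$, $\alpha=1/6$ and $a(\ell,r)=2\Phi(-\ell^3K_2(r)/2)$.
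\item $v>1$, $\alpha=1/6$ and $a(\ell,r)=2\Phi(-\ell^3K_2(0)/2)$.
\end{enumerate}
In each case $L^d$ converges weakly to the solution of \eqref{eq:sde} with speed $h(\ell,r)=\ell^2a(\ell,r)$. For fixed $r$, the speed has a unique maximizer in $\ell$. To three decimals, the acceptance rate at the maximizer is $0.452$ in case (a) with $v=1/2$, and $0.574$ in cases (b) and (c).
\end{theorem}
\begin{proof}
See Appendix~\ref{app:regular}.
\end{proof}

This contains \cite[Theorem~1]{CDJR}. There, $g$ is $\mathrm{C}^8$, case (a) is stated for $v=1/2$ (that is, $\alpha=1/4$ and $\beta=1/8$), and $g'$ is Lipschitz in cases (b) and (c).

\subsection{Laplace target}

\begin{theorem}
\label{theo:laplace}
Let $g(x)=|x|$, assume \Aref{ass:stationary}, and let $\alpha=1/3$, $v>1/2$ and $r\geq0$. Then
\[
a_d(\ell,r)\to a^{\rmL}(\ell)=2\Phi\big(-\ell^{3/2}/(72\uppi)^{1/4}\big),
\]
and $L^d$ converges weakly to the solution of \eqref{eq:sde} with $g'=\sgn$ and speed $\ell^2a^{\rmL}(\ell)$. The speed has a unique maximizer, at which $a^{\rmL}(\ell)=0.360$ to three decimals.
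\end{theorem}
\begin{proof}
See Appendix~\ref{app:laplace}.
\end{proof}

The case $v\geq1$ is \cite[Theorems~2 and~3]{CDJR}.

\subsection{A moment criterion}

Both theorems are instances of the next one.

\begin{theorem}
\label{theo:criterion}
Assume \Aref{ass:convex} and \Aref{ass:stationary}, that $g'$ has at most polynomial growth, and that $0<\alpha<1/2$. Suppose that, for some $\tau>0$,
\begin{equation}
\label{eq:moments}
d\,\E[\phi^2]\to\tau^2,\qquad d\,\E[\phi^4]\to0 .
\end{equation}
Then $a_d(\ell,r)\to a=2\Phi(-\tau/2)$, and $L^d$ converges weakly to the solution of \eqref{eq:sde} with $h=\ell^2a$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:criterion}.
\end{proof}

The idea is that the first coordinate follows a Langevin diffusion whose clock advances by $\sigma^2$ at each accepted move. It is therefore enough to show that the proportion of accepted moves tends to $a$. This holds if acceptance is asymptotically uncorrelated with every bounded function that barely changes in one step. Such a function is nearly determined by the current state, and also nearly determined by the proposal. The log-acceptance ratio, up to its mean and a small error, is a sum of two terms, one centred given the current state and one centred given the proposal. Stein's equation then shows that the correlation vanishes.

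The optimization over $\ell$ is the usual one \cite{RGG,RR}. In our applications $\tau=K\ell^p$ with $K,p>0$. In the variable $s=\tau/2$, the speed is a constant multiple of $s^{2/p}\Phi(-s)$. This function is strictly log-concave and vanishes at $0$ and $\infty$, so its unique maximizer is the root of
\begin{equation}
\label{eq:optimal}
s\gamma(s)=(2/p)\,\Phi(-s).
\end{equation}
For $p=3$, $2$, $3/2$ the root is $s\approx0.562$, $0.752$, $0.915$, and $2\Phi(-s)\approx0.574$, $0.452$, $0.360$.

\section{Practical implications}
\label{sec:practical}

The acceptance rates recommended in \cite{CDJR} are unchanged, and they apply more widely. For a light-tailed target such as $g(x)=x^4$, the step size $d^{-1/3}$ is available at stationarity as soon as $v\geq1$. This says nothing about geometric ergodicity, which may call for a larger $\lambda$. For the Laplace target, the smoothing has no effect on the limit for any $v>1/2$.

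\section{Discussion}
\label{sec:discussion}

Convexity enters the proof of Theorem~\ref{theo:criterion} in two main places: it gives \eqref{eq:b}, and it makes the implicit Euler step non-expansive. The second fact replaces any Lipschitz condition on $g'$. Stationarity is used throughout, and we make no claim about the transient phase.

For the Laplace target, averaging over time cannot simply be omitted. The argument in \cite[Appendix~C.4, arXiv version]{CDJR} treats the past of the first coordinate as independent of the other coordinates. However, that past reveals which proposals were accepted, and Appendix~\ref{app:fluctuations} shows that successive acceptances remain correlated as $d\to\infty$. Lemma~\ref{lem:lln} replaces this step, and the theorem stated in \cite{CDJR} stands.

\appendix

\section{Proof of Theorem~\ref{theo:regular}}
\label{app:regular}

We check \eqref{eq:moments}. The map $\prox_g^\lambda$ is the inverse of $t\mapsto t+\lambda g'(t)$, so
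\[
b=g'\circ\prox_g^\lambda,\qquad b'=\frac{g''}{1+\lambda g''}\circ\prox_g^\lambda .
\]
Fix $x,z\in\R$, and put $\delta=\sigma z-\sigma^2b(x)/2$ and $y=x+\delta$. In the middle term of \eqref{eq:phi}, write $b=g'+(b-g')$. Apply the error formula of the trapezoidal rule to $g(y)-g(x)=\int_x^yg'$, and the mean value theorem to $b-g'$ and to $b(y)^2-b(x)^2$. This gives
\[
\phi_d(x,y)=\frac{\delta^3}{12}g'''(\xi_1)-\frac{\lambda\delta}{2}\{g''(\xi_2)b(x)+g''(\xi_3)b(y)\}-\frac{\sigma^2\delta}{4}(bb')(\xi_4),
\]
where $|\xi_j-x|\leq|\delta|+\lambda|g'(x)|+\lambda|g'(y)|$. Divided by $\sigma^3$, $\sigma\lambda$ and $\sigma^3$ respectively, the three terms converge to
\[
z^3g'''(x)/12,\qquad -zg'(x)g''(x),\qquad -zg'(x)g''(x)/4 .
\]
By \Aref{ass:smooth} and \eqref{eq:b}, the three quotients are bounded by a polynomial in $|x|$ and $|z|$ that does not depend on $d$.

Let $p=\min(3,1+2v)$ and recall that $\sigma\lambda=r\sigma^{1+2v}/2$. By dominated convergence, $\sigma^{-p}\phi$ converges in $\rmL^4$. With derivatives evaluated at $X$, the limit is $-rZg'g''/2$ in case (a), $C_r$ in case (b) and $C_0$ in case (c), where
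\[
C_r=\frac{Z^3}{12}g'''-\frac{1+2r}{4}Zg'g'' .
\]
The first limit has second moment $K_1^2(r)$. Since $\E[Z^4]=3$ and $\E[Z^6]=15$,
\[
\E[C_r^2]=\frac5{48}\E[(g''')^2]-\frac{1+2r}{8}\E[g'g''g''']+\frac{(1+2r)^2}{16}\E[(g'g'')^2].
\]
Integrating the derivative of $g'(g'')^2e^{-g}$ over $\R$ gives $2\E[g'g''g''']=\E[(g'g'')^2]-\E[(g'')^3]$. Hence $\E[C_r^2]=K_2^2(r)$.

Let $K$ be $K_1(r)$, $K_2(r)$ or $K_2(0)$, according to the case. Then $K>0$, because $g''\geq0$ and $g$ is not affine. In all cases $\alpha=1/(2p)<1/2$, so $d\sigma^{2p}=\ell^{2p}$. Therefore $d\,\E[\phi^2]\to K^2\ell^{2p}$ and $d\,\E[\phi^4]=O(1/d)$. Theorem~\ref{theo:criterion} and \eqref{eq:optimal} complete the proof. \qed

\section{Proof of the result for the Laplace distribution}
\label{app:laplace}

Again we check \eqref{eq:moments}. Here $|b|\leq1$, and $b(x)=\sgn(x)$ for $|x|>\lambda$. Since $v>1/2$, we have $\lambda/\sigma\to0$, and we may assume $\lambda\leq\sigma\leq1$. Write the current point as $\sigma\xi$ and the proposal as $\sigma\eta$, where $\eta=\xi+z-\sigma b(\sigma\xi)/2$. By \eqref{eq:phi},
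\[
R_d(\xi,z):=\frac{\phi_d(\sigma\xi,\sigma\eta)}{\sigma}
=|\xi|-|\eta|+\frac{\eta-\xi}{2}\{b(\sigma\xi)+b(\sigma\eta)\}-\frac\sigma8\{b(\sigma\eta)^2-b(\sigma\xi)^2\}.
\]
This vanishes if $\xi$ and $\eta$ are both above $1$ or both below $-1$. Hence $|R_d|\leq(2|z|+2)\mathbf{1}\{|\xi|\leq|z|+2\}$. Moreover, whenever $\xi(\xi+z)\neq0$,
\[
R_d(\xi,z)\to R(\xi,z):=(|\xi|-|\xi+z|)\,\mathbf{1}\{\xi(\xi+z)<0\}.
\]
For $j=2,4$, dominated convergence gives
\[
\frac{\E[\phi^j]}{\sigma^{j+1}}=\frac12\iint R_d^j\,e^{-\sigma|\xi|}\gamma(z)\,\rmd\xi\,\rmd z\to\frac12\iint R^j\,\gamma(z)\,\rmd\xi\,\rmd z .
\]
Now $\int R^2\,\rmd\xi=\int_0^{|z|}(2t-|z|)^2\rmd t=|z|^3/3$ and $d\sigma^3=\ell^3$. Thus
\[
d\,\E[\phi^2]\to\tau^2=\frac{\ell^3}{6}\E|Z|^3=\frac{2\ell^3}{3\sqrt{2\uppi}},\qquad d\,\E[\phi^4]=O(\sigma^2).
\]
As $\tau/2=\ell^{3/2}/(72\uppi)^{1/4}$, Theorem~\ref{theo:laplace} follows from Theorem~\ref{theo:criterion} and \eqref{eq:optimal}. \qed

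\section{Proof of Theorem~\ref{theo:criterion}}
\label{app:criterion}

Write $\bX=X_0^d$ and $\bY=Y_1^d$. The pairs $(X_i,Y_i)$ of their coordinates are independent copies of $(X,Y)$, with density $\mu$. A subscript $i$ on a function of two variables means evaluation at $(X_i,Y_i)$. Thus $\phi_i=\phi_d(X_i,Y_i)$, and we put $W=\sum_i\phi_i$. The variance of $\sum_i\phi_i^2$ is at most $d\,\E[\phi^4]$, so \eqref{eq:moments} and the Cauchy-Schwarz inequality give
\begin{equation}
\label{eq:squares}
\sum_i\phi_i^2\to\tau^2\quad\text{in }\rmL^2,\qquad d\,\E|\phi|^3\to0 .
\end{equation}

\subsection{Decomposition of the log-acceptance ratio}

\begin{lemma}
\label{lem:split}
There are functions $u,w$ on $\R^2$, depending on $d$, such that
\[
\E[u_i\mid X_i]=0,\qquad \E[w_i\mid Y_i]=0,\qquad \E[u_i^2+w_i^2]=O(1/d),
\]
and such that $\theta=u+w$ satisfies
\begin{equation}
\label{eq:theta}
\sum_i\theta_i-W\to\frac{\tau^2}{2}\quad\text{and}\quad\sum_i\theta_i\phi_i\to\tau^2\qquad\text{in }\rmL^1 .
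\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma=\{(x,y):\sigma|b(x)|\leq1,\ \sigma|b(y)|\leq1\}$ and
\[
\theta=\phi_d\,\{1+\tanh(\phi_d/2)\}\,\mathbf{1}_\Gamma .
\]
By \eqref{eq:b} and the growth of $g'$, every moment of $b(X)$ and $b(Y)$ is bounded in $d$. So the probability that $(X,Y)\notin\Gamma$ decays faster than any power of $d$, and $d\,\E[(|\phi|+\phi^2)\mathbf{1}_{\Gamma^c}]\to0$. On $\Gamma$ we have
\[
|\theta-\phi_d-\phi_d^2/2|\leq\phi_d^4/24,\qquad|\theta\phi_d-\phi_d^2|\leq|\phi_d|^3/2 .
\]
Together with \eqref{eq:moments} and \eqref{eq:squares}, this proves \eqref{eq:theta}.

The factor $1+\tanh(\phi_d/2)$ is twice Barker's acceptance probability. It makes
\[
\kappa(x,y):=\theta(x,y)\mu(x,y)=\phi_d(x,y)\,\frac{2\mu(x,y)\mu(y,x)}{\mu(x,y)+\mu(y,x)}\,\mathbf{1}_\Gamma(x,y)
\]
antisymmetric. We move the mass of $\kappa$ from $(x,y)$ to $(x,(x+y)/2)$, by setting
\[
w(x,y)=\frac{2\kappa(x,2y-x)}{\mu(x,y)},\qquad u=\theta-w .
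\]
For $(x,y)\in\Gamma$ and $t=(y-x)/\sigma$,
\[
\frac{\mu(x,y)}{\mu(x,(x+y)/2)}=\exp\Big(-\frac{3t^2}{8}-\frac{\sigma b(x)t}{4}\Big)\leq e^{1/24}\leq2 .
\]
A change of variable therefore gives
\[
\E[w_i^2]=2\iint\frac{\theta(x,y)^2\mu(x,y)^2}{\mu(x,(x+y)/2)}\,\rmd x\,\rmd y\leq4\,\E[\theta_i^2]\leq16\,\E[\phi^2].
\]
So $\E[u_i^2+w_i^2]=O(1/d)$. Finally, for almost every $x$ and almost every $y$ respectively,
\[
\int(w\mu)(x,y)\,\rmd y=\int\kappa(x,y)\,\rmd y,\qquad
\int(w\mu)(x,y)\,\rmd x=2\int\kappa(y-t,y+t)\,\rmd t=0,
\]
the last integrand being odd. These identities say that $\E[u_i\mid X_i]=0$ and $\E[w_i\mid Y_i]=0$.
\end{proof}

\subsection{The proportion of accepted moves}

We use the following standard fact about Stein's equation (\cite[Lemma~2.4]{CGS}, after an affine change of variable). If $G$ is normal with mean $m$ and variance $\tau^2>0$, and $H$ is Lipschitz, then $\tau^2\psi'(t)-(t-m)\psi(t)=H(t)-\E[H(G)]$ has a bounded solution $\psi$ with bounded Lipschitz derivative. We take $m=-\tau^2/2$ and $H(t)=1\wedge e^t$. Then $\mathbb{P}(G>0)$ and $\E[e^G\mathbf{1}\{G\leq0\}]$ both equal $\Phi(-\tau/2)$, so
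\begin{equation}
\label{eq:stein}
\tau^2\psi'(t)-(t+\tau^2/2)\psi(t)=H(t)-a .
\end{equation}

\begin{lemma}
\label{lem:stein}
Let $f=f_d:\R^d\to[-1,1]$ be measurable, with $\E[\{f(X_1^d)-f(X_0^d)\}^2]\to0$. Then
\[
\E[f(X_0^d)(A_1-a)]\to0 .
\]
In particular, taking $f=1$, we have $a_d(\ell,r)\to a$.
\end{lemma}

\begin{proof}
The sums $\sum_iu_i$ and $\sum_iw_i$ have independent centred terms and are bounded in $\rmL^2$. By \eqref{eq:theta}, $W$ is bounded in $\rmL^1$. With $\Delta=f(\bY)-f(\bX)$, the hypothesis reads $\E[H(W)\Delta^2]\to0$. As $H$ is positive and non-decreasing, $\Delta\to0$ in probability, hence in $\rmL^4$.

Define $T_u=\sum_iu_i\{\phi_i\psi'(W)-\psi(W)\}$, and $T_w$ in the same way. By \eqref{eq:theta} and \eqref{eq:stein}, $T_u+T_w-\{H(W)-a\}\to0$ in $\rmL^1$. Therefore
\begin{equation}
\label{eq:three}
\E[f(\bX)(A_1-a)]=\E[f(\bX)T_u]+\E[f(\bY)T_w]-\E[\Delta T_w]+o(1).
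\end{equation}
Since $\psi'$ is Lipschitz, there is a constant $C$ such that
\[
\E\Big|T_u+\sum_iu_i\psi(W-\phi_i)\Big|\leq Cd\,\E[|u_1|\phi_1^2]\leq C(d\,\E[u_1^2])^{1/2}(d\,\E[\phi^4])^{1/2}\to0 .
\]
Given $\bX$, the variable $u_i$ is centred and independent of $W-\phi_i$. Hence $\E[f(\bX)u_i\psi(W-\phi_i)]=0$, and the first term on the right of \eqref{eq:three} tends to zero. So does the second, by the same argument with $w$ and $\bY$. For the third,
\[
|T_w|\leq\|\psi\|_\infty\Big|\sum_iw_i\Big|+\|\psi'\|_\infty\Big(\sum_iw_i^2\Big)^{1/2}\Big(\sum_i\phi_i^2\Big)^{1/2}.
\]
The two square roots are bounded in $\rmL^2$ and $\rmL^4$ respectively. So $T_w$ is bounded in $\rmL^{4/3}$, and $\E[\Delta T_w]\to0$ by H\"older's inequality.
\end{proof}

\begin{lemma}
\label{lem:lln}
For any integers $n=n_d\to\infty$, we have $n^{-1}\sum_{k=1}^nA_k\to a$ in $\rmL^2$.
\end{lemma}

\begin{proof}
For $1\leq m<n$, let $F_m(\bm{x})=n^{-1}\E[\sum_{k=1}^m(A_k-a)\mid X_0^d=\bm{x}]$. Expanding the square, and using stationarity and the Markov property,
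\[
\E\Big[\Big(\frac1n\sum_{k=1}^nA_k-a\Big)^2\Big]\leq\frac1n+\frac2n\sum_{m=1}^{n-1}\E[(A_1-a)F_m(X_1^d)].
\]
Let $f$ be the $F_m$ whose term is largest in absolute value. It suffices to show that this term tends to zero. If $P$ is the transition kernel of the chain, then $(PF_m-F_m)(\bm{x})=n^{-1}\E[A_{m+1}-A_1\mid X_0^d=\bm{x}]$. So $|f|\leq1$ and $|Pf-f|\leq1/n$, and by stationarity
\[
\E[\{f(X_1^d)-f(X_0^d)\}^2]=2\,\E[f(X_0^d)\,(f-Pf)(X_0^d)]\leq2/n .
\]
Thus $\E[(A_1-a)f(X_1^d)]=\E[(A_1-a)f(X_0^d)]+o(1)$, which tends to zero by Lemma~\ref{lem:stein}.
\end{proof}

\subsection{Convergence to the Langevin diffusion}

Let $(\Lambda,B)$ be a weak solution of \eqref{eq:sde} with $h=1$. One exists by Girsanov's theorem and localization, since $g'$ is locally bounded and $xg'(x)\geq0$ for large $|x|$. The process $(\Lambda_{ht})_{t\geq0}$ solves \eqref{eq:sde} with speed $h$. We construct the chains so that, for $h=\ell^2a$ and every $T>0$,
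\begin{equation}
\label{eq:goal}
\sup_{t\leq T}|L_t^d-\Lambda_{ht}|\to0\quad\text{in probability}.
\end{equation}
This proves the theorem. It also shows that the law of the solution is unique, since $(\Lambda,B)$ was arbitrary.

\paragraph{The coupling.}
Define $\tA_k$ by \eqref{eq:A} with the term $i=1$ left out, and let $N_k=\tA_1+\dots+\tA_k$. Note that $\tA_k$ does not involve $Z_{k,1}$. Start from $X^d_{0,1}=\Lambda_0$. At step $k$, first draw $U_k,Z_{k,2},\dots,Z_{k,d}$ and compute $\tA_k$. If $\tA_k=1$, set
\[
\sigma Z_{k,1}=B_{\sigma^2N_k}-B_{\sigma^2N_{k-1}} .
\]
Otherwise draw a fresh $Z_{k,1}$. All the draws, and the other initial coordinates, are independent of $(\Lambda,B)$. On the event $\{N_{k-1}=j\}$, everything used before $Z_{k,1}$ involves $B$ only up to time $\sigma^2j$. Hence $Z_{k,1}$ is standard normal and independent of all earlier variables, and the chain has the correct law.

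\paragraph{Two implicit Euler schemes.}
Let $x_k=X^d_{k,1}$, $y_k=\Lambda_{\sigma^2N_k}$ and $n=\lceil d^{2\alpha}T\rceil$, so that $\sigma^2n\to\ell^2T$. Since $x_k=Y^d_{k,1}$ when $A_k=1$,
\begin{equation}
\label{eq:euler}
\begin{aligned}
x_k-x_{k-1}&=\tA_k\{\sigma Z_{k,1}-\sigma^2g'(x_k)/2\}+e_k,\\
y_k-y_{k-1}&=\tA_k\{\sigma Z_{k,1}-\sigma^2g'(y_k)/2\}+e_k',
\end{aligned}
\end{equation}
where
\begin{align*}
e_k&=(A_k-\tA_k)\Big\{\sigma Z_{k,1}-\frac{\sigma^2}{2}g'(x_k)\Big\}+\frac{\sigma^2}{2}A_k\{g'(Y^d_{k,1})-b(x_{k-1})\},\\
e_k'&=\frac12\int_{\sigma^2N_{k-1}}^{\sigma^2N_k}\{g'(y_k)-g'(\Lambda_s)\}\,\rmd s .
\end{align*}
Because $H$ is $1$-Lipschitz,
\begin{equation}
\label{eq:drop}
\E\big[|A_k-\tA_k|\,\big|\,X_{k-1}^d,Y_k^d\big]\leq|\phi_d(x_{k-1},Y^d_{k,1})| .
\end{equation}
By stationarity and the Cauchy-Schwarz inequality, it follows that
\[
\E|e_k|\leq\sigma\,\E[\phi^2]^{1/2}+\frac{\sigma^2}{2}\big(\E|\phi|\;\E[g'(X)^2]\big)^{1/2}+\frac{\sigma^2}{2}\E|g'(Y)-b(X)|=o(\sigma^2).
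\]
Here $\E[\phi^2]^{1/2}=O(d^{-1/2})=o(\sigma)$ because $\alpha<1/2$, and the last expectation tends to zero by \eqref{eq:b} and dominated convergence. So $\sum_{k\leq n}|e_k|\to0$ in $\rmL^1$.

Next, $g'$ has countably many discontinuities. By the occupation times formula \cite[Chapter~VI, Corollary~1.6]{RY}, a continuous semimartingale with quadratic variation $t$, such as $\Lambda$, spends zero time in a Lebesgue null set. Bounded convergence along each path then gives
\[
\sum_{k\leq n}|e_k'|\leq\frac12\int_0^{\sigma^2n}\big|g'(\Lambda_{\sigma^2\lceil s/\sigma^2\rceil})-g'(\Lambda_s)\big|\,\rmd s\to0\quad\text{almost surely}.
\]

Subtracting the two lines of \eqref{eq:euler},
\[
(x_k-y_k)+\frac{\sigma^2}{2}\tA_k\{g'(x_k)-g'(y_k)\}=(x_{k-1}-y_{k-1})+e_k-e_k' .
\]
As $g'$ is non-decreasing, the two terms on the left cannot have opposite signs. Hence $|x_k-y_k|\leq|x_{k-1}-y_{k-1}|+|e_k|+|e_k'|$. Since $x_0=y_0$,
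\begin{equation}
\label{eq:close}
\max_{k\leq n}|X^d_{k,1}-\Lambda_{\sigma^2N_k}|\leq\sum_{k\leq n}(|e_k|+|e_k'|)\to0\quad\text{in probability}.
\end{equation}

\paragraph{The clock.}
By Lemma~\ref{lem:lln} and \eqref{eq:drop}, $\sigma^2N_{\lfloor d^{2\alpha}t\rfloor}\to\ell^2at=ht$ in probability for each $t$. The left side is non-decreasing in $t$ and the limit is continuous, so the convergence is uniform on $[0,T]$. The same holds with $\lceil d^{2\alpha}t\rceil$ in place of $\lfloor d^{2\alpha}t\rfloor$. Finally, $L^d_t$ lies between $x_{\lfloor d^{2\alpha}t\rfloor}$ and $x_{\lceil d^{2\alpha}t\rceil}$. So \eqref{eq:close} and the uniform continuity of $\Lambda$ on compact intervals give \eqref{eq:goal}. \qed

\section{Correlation of acceptances for the Laplace distribution}
\label{app:fluctuations}

This appendix justifies the comment in Section~\ref{sec:discussion}, and is not used in the proofs above. In the setting of Appendix~\ref{app:laplace}, let $M(\xi)=\int R(\xi,z)\gamma(z)\,\rmd z$. Then $|M|\leq2\gamma$ and $M(0+)=-\gamma(0)\neq0$. Let $S$ be the sum $\sum_i\sigma M(X_i/\sigma)$ minus its mean. It is bounded in $\rmL^2$, and its terms have fourth moments $O(\sigma^5)=o(1/d)$.

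By \eqref{eq:theta}, $\E[W]\to-\tau^2/2$. Lyapunov's central limit theorem, with the change of variable of Appendix~\ref{app:laplace}, shows that $(S,W)$ converges in law to a Gaussian pair $(S_\infty,G)$ with covariance $\rho=(\ell^3/2)\int M^2>0$. Gaussian integration by parts gives
\[
\E[SA_1]=\E[SH(W)]\to\rho\,\E[H'(G)]>0 .
\]
As $S$ is a centred function of $X_0^d$, the variance of $\E[A_1\mid X_0^d]$ stays bounded away from zero. Almost surely $A_k=\mathbf{1}\{X^d_{k,1}\neq X^d_{k-1,1}\}$, so by reversibility this variance equals $\operatorname{Cov}(A_k,A_{k+1})$ for every $k\geq1$. In particular, $\E[A_{k+1}\mid X^d_{0,1},\dots,X^d_{k,1}]$ does not converge in probability to a constant.

\end{document}
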